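# The Price of Uniformity in Robust Markov Decision Processes: Sharp Sample Complexity over Rewards and Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples from a generative model are needed to solve a robust Markov decision process (MDP) for many reward functions at once. Yang, Zhang and Zhang controlled the plug-in policy through a uniform deviation bound, for $L_1$, $\chi^2$ and KL balls under $(s,a)$- and $s$-rectangularity. Later work lowered the rates, mainly by fixing the reward. We give bounds for any family of $K\le\infty$ rewards in all six settings, with lower bounds that match up to logarithmic factors in explicit regimes. The cost of uniformity is governed by $\min\{S,\log K\}$, where $S$ is the number of states. With $A$ actions and effective horizon $H$, evaluating all policies under all rewards takes $\widetilde\Theta(S^2AH^3(1+A\rho H)/\varepsilon^2)$ samples for $s$-rectangular $\chi^2$ balls of radius $\rho$. For $s$-rectangular $L_1$ balls of small constant radius it takes only $\widetilde\Theta(S(S+A)H^2/\varepsilon^2)$. Adaptive sampling improves neither rate.

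## 1 Introduction

A policy learned by reinforcement learning is often deployed in an environment that differs from the simulator used to train it. Robust MDPs [2, 3, 4] guard against this by optimizing the worst-case value over a ball of transition kernels. The center of the ball must be estimated, and the simplest method plugs in the empirical kernel.

Yang, Zhang and Zhang [1, Theorems 3.1 and 3.2] proved polynomial sample bounds for this method. Their proof covers all value functions and policies, so one dataset serves every reward. This matters when the reward is tuned after the data are seen, or when one model is reused for many tasks. The sharpest later results concern one reward fixed in advance.

Two questions remain. (a) What does a guarantee for many rewards, or for all rewards and policies, really cost? (b) Is the $s$-rectangular model harder than the $(s,a)$-rectangular one, as the bounds in [1] suggest?

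### 1.1 Contributions

Let $V_R^\pi$ and $V_R^*$ be the robust value of $\pi$ and the optimal robust value under reward $R$. Hats denote their plug-in versions, and $\widehat\pi_R$ is any policy optimal at every state of the empirical robust MDP. For a family $\mathcal R$ of $K\le\infty$ rewards, fixed before sampling, we study
$$
\mathrm{Gap}=\sup_{R\in\mathcal R}\|V_R^*-V_R^{\widehat\pi_R}\|_\infty,\qquad
\mathrm{Dev}=\sup_{R,\pi}\|\widehat V_R^\pi-V_R^\pi\|_\infty .
$$
The second supremum is over all rewards and all stationary policies. The performance gap of [1] is at most $2\,\mathrm{Dev}$. Write $\underline p$ for the smallest positive transition probability, and put
$$
H=\frac1{1-\gamma},\qquad d=\min\{S,\log(eK)\},\qquad B=\frac1{1-\gamma+\gamma\rho/2}.
$$
For $\rho\le2$ we have $B\asymp\min\{H,1/\rho\}$. Let $\varrho$ be the largest radius available to one action: $\varrho=\rho$ under $(s,a)$-rectangularity and $\varrho=A\rho$ under $s$-rectangularity. Let $\bar\varrho=\min\{\varrho,1\}$.

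| Set | [1], $(s,a)$-rect. | [1], $s$-rect. | This paper, $\Gamma(d)$ |
|---|---|---|---|
| $L_1$ | $\frac{SH^4}{\rho^2}$ | $\frac{SAH^4}{\rho^2}$ | $H^2B(1+\bar\varrho B)\left(1+\frac d{1+\varrho}\right)$ |
| $\chi^2$ | $\frac{SH^4}{\rho^2}$ | $\frac{SA^2H^4}{\rho^2}$ | $dH^3(1+\varrho H)$ |
| KL | $\frac{SH^4}{\rho^2\underline p^2}$ | $\frac{SAH^4}{\rho^2\underline p^2}$ | $dH^3\big(1+(e^\varrho-1)H\big)+\frac{H^3\bar\varrho\min\{1,\varrho H\}}{\underline p}$ |

*Table 1. Samples per state-action pair, multiplied by $\varepsilon^2$, without logarithmic factors. The bounds of [1] are shown for $\rho\le1$. For Dev, take $d=S$.*

The main conclusions are as follows.

(a) The cost of serving $K$ rewards grows with $\log K$ and stops growing at $\log K=S$.

(b) For KL balls, the term containing $1/\underline p$ does not grow with $K$. When it dominates, uniformity is free.

(c) Neither rectangularity assumption is always harder. For Dev at a small constant radius, $s$-rectangular $\chi^2$ balls cost $A$ times more than $(s,a)$-rectangular ones. In contrast, $s$-rectangular $L_1$ balls cost $\min\{S,A\}$ times less.

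**Lower bounds.** For Dev, the $\chi^2$ rates and the $L_1$ rates with $\rho\le1/16$ are optimal even under adaptive sampling. For Gap we use the sampling model of [1]. There the rates are optimal for $\chi^2$ balls, for $L_1$ balls with $\rho\le1/16$ and $\varrho\lesssim d$, and for KL balls with enough states and small enough $\underline p$. Section 3.4 gives the precise conditions.

### 1.2 Related Work

Rates below are in the units of Table 1.

**Robust MDPs with one reward.** Under $(s,a)$-rectangularity, Shi et al. [6] proved the minimax rate $H^2B$ for $L_1$ balls. For $\chi^2$ balls they placed the rate between $H^3(1+\rho H)$ and $H^3(1+\max\{\sqrt\rho,\rho\}H)$. For KL balls with $\rho<1$, Wang et al. [10] improved [11] to $H^3(1+\min\{e^{\rho/\underline p},\sqrt\rho/\underline p\}+\sqrt\rho H)$.

For $s$-rectangular $L_1$ balls, Clavier et al. [7] obtained $H^4$, and $H^3$ when $\varrho\lesssim1/H$. At $d=1$ our rates are no larger than any of these upper bounds.

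The paper [8] reports that $L_p$ robustness can make learning easier under either rectangularity assumption. Theorem 3.3(a) shows that the $s$-rectangular $L_1$ balls considered here can also make it harder.

**Uniform guarantees.** The covering arguments of [1] and of Panaganti and Kalathil [5] give rates of at least $SH^4$. Li, Wang and Si [9] obtained $H^4/\underline p$ for $s$-rectangular $\chi^2$ and KL balls, uniformly over policies. For non-robust MDPs, the factors $S$ and $\log K$ are known from reward-free and task-agnostic learning [15, 16, 17]. We know of no sharp robust counterpart.

**Techniques.** We use the total variance argument of [12] and the absorbing-state argument of [13], which [6, 7, 11] adapted to robust MDPs. Lemma 2.2 is a robust analogue of the error decomposition in [14]. The span bound and the clipped dual formulas follow [2, 6]. For KL balls, entrywise relative errors appear in [1, 9] and worst-case variances in [10]. Our lower bounds combine the paired-state packing of [15] with hard instances in the style of [6, 11, 12].

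## 2 Preliminaries

**Robust MDPs.** The state and action spaces have sizes $S$ and $A$. Rewards $R(s,a)$ lie in $[0,1]$, and $P^*$ is the unknown nominal kernel. The divergence $D_f(q\|p)$ is $\|q-p\|_1$, $\sum(q-p)^2/p$ or $\sum q\log(q/p)$.

For $L_1$ balls we take $\rho\le2$ and do not require $q\ll p$. The definition in [1] includes that requirement, but the dual formula used there is that of the unrestricted ball, as in [6, 7].

**Uncertainty sets.** For a center $P$, the set $\mathcal P_s(P)$ consists of the tuples of distributions $(q_a)_a$ satisfying
$$
\max_aD_f(q_a\|P_{s,a})\le\rho\quad\text{or}\quad\sum_aD_f(q_a\|P_{s,a})\le A\rho,
$$
in the $(s,a)$- and $s$-rectangular cases respectively. Write $qV=\sum_{s'}q(s')V(s')$, and define
$$
\mathcal T^\pi V(s)=R^\pi(s)+\gamma\min_{(q_a)\in\mathcal P_s(P)}\sum_a\pi(a|s)\,q_aV .
$$
Both $\mathcal T^\pi$ and $\max_\pi\mathcal T^\pi$ are monotone $\gamma$-contractions, and their fixed points are the robust values. Each policy has one kernel that is worst at all states, and some policy is optimal at all states [2, 4].

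**Notation.** Let $\mathrm{sd}_p(V)$ be the standard deviation of $V$ under $p$, and $\mathrm{sp}(V)=\max V-\min V$. For nonnegative vectors put $h(p,q)=\|\sqrt p-\sqrt q\|_2$. For distributions $p,q$ and all three divergences,
$$
h^2(p,q)\le D_f(q\|p),\qquad \mathrm{sd}_p(V)\le\mathrm{sd}_q(V)+h(p,q)\,\mathrm{sp}(V).\tag{1}
$$
The first inequality is standard. The second is the triangle inequality for $\|\sqrt p\,(V-qV)\|_2$. The letters $C$ and $c$ denote sufficiently large and small universal constants. Set $B_f=B$ for $L_1$ balls and $B_f=H$ otherwise, so that $1\le B_f\le H$.

**Lemma 2.1.** *Every robust value function, for any center, has span at most $B_f$.*

**Performance gap.** Call $V$ *$(\alpha,\beta)$-stable at $s$* if the following holds for both orderings $(P,P')$ of $(P^*,\widehat P)$. For every action distribution $\pi$ and every $(q_a)\in\mathcal P_s(P)$, with $\bar q=\sum_a\pi_aq_a$,
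$$
\min_{(q'_a)\in\mathcal P_s(P')}\sum_a\pi_aq'_aV\le\bar qV+\alpha\,\mathrm{sd}_{\bar q}(V)+\beta .
$$
For $0<\varepsilon\le H$ we fix
$$
\alpha=\frac{\varepsilon}{14H\sqrt{B_f}},\qquad\beta=\frac{\varepsilon}{14H},
$$
and call $V$ *stable* if it is $(\alpha,\beta)$-stable at every state.

**Lemma 2.2.** *If $V_R^*$ and $\widehat V_R^*$ are stable, then $\|V_R^*-V_R^{\widehat\pi_R}\|_\infty\le\varepsilon$. If $V_R^\pi$ and $\widehat V_R^\pi$ are stable, then $\|V_R^\pi-\widehat V_R^\pi\|_\infty\le\varepsilon$.*

**Concentration.** Let $\widehat P$ be the empirical kernel from $n$ independent samples per pair. For $\delta\in(0,1)$, put $L=\log(8nSAH/\delta)$. Define
$$
\mathrm{lev}_V(p,p')=\max_E\left|\sqrt{p(E)}-\sqrt{p'(E)}\right|,
$$
where $E$ ranges over the level sets $\{V>y\}$ and $\{V<y\}$. Let $\mathcal V=[0,H]^S$ if $d=S$, and $\mathcal V=\{V_R^*,\widehat V_R^*:R\in\mathcal R\}$ otherwise. The next lemma shows that the actions at a state share the cost $d$.

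**Lemma 2.3.** *With probability at least $1-\delta/2$, for every $s$ and $V\in\mathcal V$ there are $V_0\in[0,H]^S$ and numbers $Y_a\ge0$ such that*
$$
\|V-V_0\|_\infty\le\frac1n,\qquad \mathrm{lev}_{V_0}(P^*_{s,a},\widehat P_{s,a})^2\le\frac{L+Y_a}n,\qquad\sum_aY_a\le4dL .
$$

**Lemma 2.4.** *Suppose $\mathrm{lev}_V(p,p')\le t\le1$, and let $g$ be a monotone function of $V$. Then*
$$
|(p'-p)g|\le2t\sqrt{\log(1/t)}\,\mathrm{sd}_p(g)+3t^2\mathrm{sp}(g),\qquad|\mathrm{sd}_{p'}(g)-\mathrm{sd}_p(g)|\le t\,\mathrm{sp}(g).
$$

## 3 Non-asymptotic Results

We say that the plug-in method *has rate $\Gamma$* if the following holds for every $\mathcal R$, $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. Whenever
$$
n\ge CL^2\,\Gamma(d)/\varepsilon^2,\tag{2}
$$
with probability at least $1-\delta$ we have $\mathrm{Gap}\le\varepsilon$, and also $\mathrm{Dev}\le\varepsilon$ if $d=S$. The total number of samples is $SAn$. The proofs have three steps.

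- Lemmas 2.3 and 2.4 control all monotone functions of the relevant value functions.
- The dual form of each ball involves only such functions, and this gives stability.
- Lemma 2.2 turns stability into the required error bounds.

### 3.1 Results with the $(s,a)$-rectangular assumption

**Theorem 3.1.** *For $(s,a)$-rectangular sets, the plug-in method has the following rates.*

*(a) $L_1$ balls: $\Gamma(d)=dH^2B$.*

*(b) $\chi^2$ balls: $\Gamma(d)=dH^3(1+\rho H)$.*

*(c) KL balls, provided also $n\ge288L/\underline p$:*
$$
\Gamma(d)=dH^3\big(1+(e^\rho-1)H\big)+\frac{H^3\min\{1,\rho\}\min\{1,\rho H\}}{\underline p}.
$$

Part (a) agrees with Table 1 because $\rho B\le2$.

### 3.2 Results with the $s$-rectangular assumption

**Theorem 3.2.** *For $s$-rectangular sets, the plug-in method has the following rates.*

*(a) $L_1$ balls:*
$$
\Gamma(d)=H^2B\big(1+\min\{1,A\rho\}B\big)\Big(1+\frac d{1+A\rho}\Big).
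$$

*(b) $\chi^2$ balls: $\Gamma(d)=dH^3(1+A\rho H)$.*

*(c) KL balls, provided also $n\ge288L/\underline p$: the rate in Theorem 3.1(c), with $A\rho$ in place of $\rho$.*

**Remark 3.1.** In both theorems, the proof of (c) also gives the rate $H^4/\underline p$ of [9], which is better for very large radii.

**Remark 3.2.** For $\chi^2$ balls, and for $(s,a)$-rectangular $L_1$ balls, the bound on Dev needs only $n\ge C\,\Gamma(1)(S+\log(SA/\delta))/\varepsilon^2$. By Theorem 3.4, this is optimal up to a universal constant when $\delta=1/4$ and $\log A\le S$.

### 3.3 Discussion on $\rho$

As $\rho\to0$, every rate tends to order $dH^3$, whereas the main bounds of [1] diverge. When $d=S$, the event used in the proof depends on neither $f$ nor $\rho$. The radius may therefore be chosen from the data, among those satisfying (2).

For $s$-rectangular $L_1$ balls, the total cost of Dev has three regimes:
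$$
SA\,\Gamma(S)\asymp\begin{cases}
S^2AH^2B,&A\rho\le1/B,\\
S^2A^2\rho H^2B^2,&1/B\le A\rho\le1,\\
(SA+S^2/\rho)H^2B^2,&A\rho\ge1.
\end{cases}
$$
In the middle regime, mixing actions keeps the span of the value function near $B$, while a single action can face the whole budget $A\rho$. In the last regime, a policy must spread over about $A\rho$ actions before the nominal kernel matters, and their estimation errors average out.

### 3.4 Lower Bound

Let $S,A\ge8$ and $\gamma\ge1/2$, and take either rectangularity assumption.

**Theorem 3.3.** *In each case below there is a family of at most $K$ rewards with the following property. Suppose an algorithm sees $n$ samples per pair and, for every $P^*$, with probability at least $3/4$ returns for each of these rewards a policy that is $\varepsilon$-optimal at all states.*

*(a) For $L_1$ balls with $\rho\le1/16$ and $\varepsilon\le cH$,*
$$
n\ge\frac{c\,d\,H^2B(1+\bar\varrho B)}{(1+\varrho)\varepsilon^2}.
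$$

*(b) For $\chi^2$ balls with $\varepsilon\le cH$, we have $n\ge c\,\Gamma(d)/\varepsilon^2$.*

*(c) For KL balls, restrict $P^*$ to kernels whose positive entries are at least $\underline p$, and put $\Lambda=\log(e/\underline p)$. If*
$$
S\ge8H,\qquad\underline p\le\frac{ce^{-2\varrho}}{dH},\qquad\varepsilon\le\frac{c\min\{\sqrt H,\varrho H^2\}}{\Lambda^2},
$$
*then $n\ge c\,\Gamma(d)/(\Lambda^4\varepsilon^2)$.*

For example, take $s$-rectangular $L_1$ balls with $A\ge\max\{16,H\}$ and $\rho=1/A$. Even one reward then requires order $H^4/\varepsilon^2$ samples per pair.

**Theorem 3.4.** *Consider $\chi^2$ balls, or $L_1$ balls with $\rho\le1/16$, and let $\varepsilon\le cH$. Suppose an algorithm makes $N$ adaptive queries and, for every $P^*$, with probability at least $3/4$ estimates all $V_R^\pi$ within $\varepsilon$ in supremum norm. Then*
$$
N\ge c\,SA\,\Gamma(S)/\varepsilon^2 .
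$$
*For $\chi^2$ balls, the same bound holds for returning an $\varepsilon$-optimal policy for every reward.*

## 4 Discussion

We have determined the cost of the uniform guarantee behind [1] for $L_1$ and $\chi^2$ balls, and traced how the cost of policy learning grows with the number of rewards for all three divergences.

Some cases remain open. Our bounds on Gap do not match for $s$-rectangular $L_1$ balls with $A\rho\gg d$. The KL lower bound does not cover few states or large $\underline p$. Finally, Theorem 3.3 assumes equal sample sizes at all pairs, and adaptive sampling may help for small reward families.

# Appendix

## A Proofs of Section 2

**Proof of Lemma 2.1.** Only $L_1$ balls need an argument. The adversary can redirect a fraction $\rho/2$ of every row to a minimizer of $V$. Hence
$$
\max V\le1+\gamma(1-\rho/2)\max V+\gamma(\rho/2)\min V,
$$
which gives $\mathrm{sp}(V)\le B$. ∎

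**Proof of Lemma 2.2.** Fix an ordering $(P,P')$. Let $V$ be the robust value of $\pi$ with center $P'$, and suppose it is stable. Let $Q$ be the state transition matrix of $\pi$ under its worst kernel with center $P$. Then
$$
V\le R^\pi+\gamma QV+\xi,\qquad \xi=\alpha\,\mathrm{sd}_Q(V)+\beta .
$$
The vector $W=V-\min V$ lies in $[0,B_f]^S$ and satisfies $W-QW\le1+\xi$. With coordinatewise squares,
$$
\mathrm{sd}_Q(V)^2=QW^2-(QW)^2\le QW^2-W^2+2B_f(1+\xi).
$$
Let $\nu$ be row $s$ of $(1-\gamma)(I-\gamma Q)^{-1}$. It is a distribution with $\gamma\nu Q\le\nu$, so $\nu(QW^2-W^2)\le B_f^2/H\le B_f$.

Put $x^2=\nu\,\mathrm{sd}_Q(V)^2$. By Jensen's inequality, $\nu\xi\le\alpha x+\beta$. Thus $x^2\le3B_f+2B_f(\alpha x+\beta)$, and $x\le2B_f\alpha+\sqrt{3B_f+2B_f\beta}$. It follows that
$$
\big[V-(I-\gamma Q)^{-1}R^\pi\big](s)\le H\nu\xi\le H\big(2\alpha\sqrt{B_f}+3\alpha^2B_f+2\beta\big)\le\varepsilon/2 .
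$$
Applying this in both orderings proves the second claim. For the first, let $\pi^*$ be optimal for $P^*$. Then
$$
V_R^*\le\widehat V_R^{\pi^*}+\varepsilon/2\le\widehat V_R^*+\varepsilon/2\le V_R^{\widehat\pi_R}+\varepsilon.\qquad∎
$$

**Proof of Lemma 2.3.** Let $\mathcal U=\{0,1/n,2/n,\dots\}\cap[0,H]$. If $d=S$, take $\mathcal V_s=\mathcal U^S$.

Otherwise, replace coordinate $s$ of the empirical optimality operator by a constant $u$, and call its fixed point $V_R^{s,u}$. It does not depend on the samples drawn at $s$. By contraction it is 1-Lipschitz in $u$, and it equals $\widehat V_R^*$ when $u=\widehat V_R^*(s)$. Take $\mathcal V_s=\{V_R^*,V_R^{s,u}:R\in\mathcal R,u\in\mathcal U\}$.

In both cases $\mathcal V_s$ approximates $\mathcal V$ within $1/n$, has at most $e^{dL}$ elements, and is independent of the samples at $s$. Condition on the other samples and fix $V_0\in\mathcal V_s$. Chernoff's bound, (1), and a union bound over at most $2S$ level sets give
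$$
\mathbb P\big(\mathrm{lev}_{V_0}(P^*_{s,a},\widehat P_{s,a})>t\big)\le4Se^{-nt^2}.
$$
The variables $Y_a=\big(n\,\mathrm{lev}_{V_0}(P^*_{s,a},\widehat P_{s,a})^2-\log(4SA)\big)_+$ are independent and satisfy $\mathbb P(Y_a>y)\le e^{-y}/A$. Hence $\mathbb E\exp(\frac12\sum_aY_a)\le(1+1/A)^A\le e$. By Markov's inequality, the total failure probability is at most $Se^{dL}e^{1-2dL}\le\delta/2$. ∎

**Proof of Lemma 2.4.** Let $X_\pm$ be the positive and negative parts of $g-pg$, with maxima $b_\pm$. Then $b_++b_-=\mathrm{sp}(g)$. Each set $E=\{X_\pm>y\}$ is a level set of $V$, so $|p'(E)-p(E)|\le2t\sqrt{p(E)}+t^2$.

For either sign, split the integral at $tb$ and apply Cauchy–Schwarz:
$$
\int_0^b\sqrt{p(X>y)}\,dy\le tb+\Big(\int_{tb}^b\frac{dy}y\Big)^{1/2}\Big(\int_0^by\,p(X>y)\,dy\Big)^{1/2}=tb+\sqrt{\tfrac12\log(1/t)\,pX^2}.
$$
Adding the two signs proves the first inequality.

Next, $\mathrm{sd}_{p'}(g)^2\le\sum_\pm\int_0^{b_\pm}2y\,p'(X_\pm>y)\,dy$. Minkowski's inequality gives $\mathrm{sd}_{p'}(g)\le\mathrm{sd}_p(g)+t(b_+^2+b_-^2)^{1/2}$. Exchanging $p$ and $p'$ completes the proof. ∎

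## B Proofs of Section 3

### B.1 Proofs of Theorems 3.1 and 3.2

Work on the event of Lemma 2.3. By Lemma 2.2, it suffices to show that every robust value function in $\mathcal V$ is stable.

Fix a state $s$ and replace the value function by its approximation $V_0$, which we now call $V$. This changes the stability inequality by at most $3/n$, and $3/n\le\beta/2$ by (2). We must therefore prove $(\alpha,\beta/2)$-stability. Note that $\mathrm{sp}(V)\le\min\{3B_f,H\}$.

Except for $L_1$ balls with $\varrho>2$, we argue one action at a time. Write $p=P_{s,a}$, $p'=P'_{s,a}$ and $F_\sigma(p)=\min\{qV:D_f(q\|p)\le\sigma\}$. It suffices to prove
$$
F_\sigma(p')-qV\le\alpha\,\mathrm{sd}_q(V)+\beta/2\qquad\text{whenever }D_f(q\|p)\le\sigma\le\varrho.\tag{3}
$$
Indeed, we can give action $a$ the radius $D_f(q_a\|P_{s,a})$ around $P'_{s,a}$ and average, using $\sum_a\pi_a\mathrm{sd}_{q_a}(V)\le\mathrm{sd}_{\bar q}(V)$.

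Put $\tau^2=10dL^2/n$, which is at most 1 in these cases. Lemma 2.4 with $t^2=5dL/n$ gives, for every monotone function $g$ of $V$,
$$
|(p'-p)g|\le\tau\min\{\mathrm{sd}_p(g),\mathrm{sd}_{p'}(g)\}+\tau^2\mathrm{sp}(g),\qquad|\mathrm{sd}_{p'}(g)-\mathrm{sd}_p(g)|\le\tau\,\mathrm{sp}(g).\tag{4}
$$

**Case 1: $L_1$ balls.** Let $W=V-\min V$. For $\lambda\ge0$, the minimum over $q$ of $\pi_aqW+\frac\lambda2\|q-p_a\|_1$ is $p_a\min\{\pi_aW,\lambda\}$. Linear programming duality gives
$$
\min_{\sum_a\|q_a-p_a\|_1\le\sigma}\sum_a\pi_aq_aW=\max_{\lambda\ge0}\Big\{\sum_ap_a\min\{\pi_aW,\lambda\}-\frac{\lambda\sigma}2\Big\}.\tag{5}
$$

Suppose $\varrho\le2$. Clipping does not increase standard deviation or span. Hence (5) for one action, (4) and (1) give
$$
F_\sigma(p')-qV\le F_\sigma(p')-F_\sigma(p)\le\tau\,\mathrm{sd}_q(V)+CB(\tau\sqrt{\bar\varrho}+\tau^2).
$$
By (2), $\tau^2\le c\varepsilon^2/[H^2B(1+\bar\varrho B)]$. Together with $\varepsilon\le H$, this proves (3).

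Suppose $\varrho>2$, so that the set is $s$-rectangular. Let $\lambda$ maximize (5) for the center $P'$ and $\sigma=\varrho$. The objective is zero at $\lambda=0$ and at most $3B-\lambda\varrho/2$ in general, so $\lambda\le6B/\varrho$.

The numbers $b_a=\min\{3B\pi_a,\lambda\}$ thus satisfy $\sum_ab_a\le3B$ and $\sum_ab_a^2\le18B^2/\varrho$. Integrating over level sets, the value of (5) at $P'$ exceeds its value at $P$ by at most
$$
2\sum_ab_a\,\mathrm{lev}_V(P_{s,a},P'_{s,a})\le\frac2{\sqrt n}\sum_ab_a\big(\sqrt L+\sqrt{Y_a}\big)\le CB\sqrt{\frac{L(1+d/\varrho)}n}\le\frac\beta2 .
$$
The last two steps use Cauchy–Schwarz and (2).

**Case 2: $\chi^2$ balls.** With $V_y=\min\{V,y\}$, the dual formula of [2, 6] is
$$
F_\sigma(p)=\max_y\{pV_y-\sqrt\sigma\,\mathrm{sd}_p(V_y)\}.
$$
By (4) and (1),
$$
F_\sigma(p')-qV\le\tau\,\mathrm{sd}_p(V)+H(\tau^2+\tau\sqrt\sigma)\le\tau\,\mathrm{sd}_q(V)+H(\tau^2+2\tau\sqrt\varrho).
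$$
Since $\tau^2\le c\varepsilon^2/[H^3(1+\varrho H)]$, this proves (3).

**Case 3: KL balls.** By Chernoff's bound, with probability at least $1-\delta/2$ all entries satisfy $|\sqrt{\widehat P}-\sqrt{P^*}|\le\sqrt{2L/n}$. Since $n\ge288L/\underline p$, the supports of $p$ and $p'$ then agree, and entrywise
$$
|p-p'|\le\kappa\min\{p,p'\},\qquad\kappa=3\sqrt{2L/(n\underline p)}\le1/4 .
$$

If $\sigma=0$, then (3) follows from (4). If the ball around $p'$ contains a distribution concentrated on the minimizers of $V$ within this support, then $F_\sigma(p')\le qV$.

Otherwise, by continuity, there are $\lambda>0$ and $\eta$ such that $w=e^{(\eta-V)/\lambda}$ defines a distribution $q'=p'\!\cdot w$ with $\mathrm{KL}(q'\|p')=\sigma$. The dot denotes an entrywise product. It suffices to bound $x=q'V-qV$, and we may assume $x\ge0$.

Using $q'\log w=\sigma\ge\mathrm{KL}(q\|p)$ and $\log z\le2(\sqrt z-1)$, we get
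$$
x=\lambda(q\log w-\sigma)\le\lambda\sum q\log\frac{p\cdot w}q\le\lambda(p-p')w-\lambda h^2(q,p\cdot w).\tag{6}
$$
Put $w_0=e^{1+\sigma}$, $E=\{w>w_0\}$ and $g=\lambda\min\{w,w_0\}$. Then
$$
(p-p')(w-w_0)_+\le\kappa\,(p\cdot w)(E)\le2\kappa\big[q(E)+h^2(q,p\cdot w)\big].
$$
The negative term in (6) absorbs the last term, so
$$
x\le|(p-p')g|+2\kappa\lambda q(E).\tag{7}
$$

*The set $E$.* We have $(\sqrt e-1)^2p'(E)\le h^2(q',p')\le\sigma$, and hence $p(E)\le3\sigma$. Since $\sqrt{q(E)}\le\sqrt{p(E)}+h(p,q)$, we obtain $q(E)\le8\bar\varrho$. On $E$ we have $q'V-V>\lambda$, so
$$
\lambda q(E)\le q[(q'V-V)\mathbf 1_E]\le\min\big\{8\bar\varrho H,\ x+\sqrt{8\bar\varrho}\,\mathrm{sd}_q(V)\big\}.
$$

*The function $g$.* Let $\omega=e^\varrho-1$. If $\lambda\ge H$, then $p'w=1$ forces $w\le e$, and $g$ is an $e$-Lipschitz function of $V$. Thus $\mathrm{sd}_p(g)\le e(\mathrm{sd}_q(V)+H\sqrt\sigma)$ and $\mathrm{sp}(g)\le eH$.

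If $\lambda<H$, then $\mathrm{sp}(g)\le Hw_0$ and
$$
\mathrm{sd}_{p'}(g)^2\le H^2p'(\min\{w,w_0\}-1)^2\le4H^2w_0h^2(q',p')\le4H^2w_0\min\{\sigma,2\}\le CH^2\omega .
$$

Substitute these estimates and (4) into (7), and absorb $2\kappa x\le x/2$:
$$
x\le C\Big[\tau\,\mathrm{sd}_q(V)+H\tau\sqrt\omega+H\tau^2(1+\omega)+\kappa\min\{\bar\varrho H,\sqrt{\bar\varrho}\,\mathrm{sd}_q(V)\}\Big].
$$
By (2), $\tau^2\le c\varepsilon^2/[H^3(1+\omega H)]$ and $\kappa^2\bar\varrho\min\{1,\varrho H\}\le c\varepsilon^2/H^3$. Use the first entry of the minimum when $\varrho H\le1$, and the second otherwise. This proves (3). ∎

**Proof of Remark 3.1.** By (6), $x\le\kappa\lambda\,p'|w-1|\le2\kappa H$. For $\lambda<H$ this uses $p'|w-1|\le2$. For $\lambda\ge H$ it uses $|w-1|\le2H/\lambda$. With $\Gamma=H^4/\underline p$ in (2), this gives (3). For $\sigma=0$, use $|(p-p')V|\le\kappa H$. ∎

**Proof of Remark 3.2.** By [18], an empirical distribution on $S$ points satisfies $\mathbb E\exp(\frac n2\mathrm{KL}(\widehat p\|p))\le2^{S-1}$. With probability $1-\delta$, every row therefore has $h^2\le2(S+\log(SA/\delta))/n$. Expand
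$$
p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2
$$
and apply it to $g-pg$. With (1), this gives (4) for all functions $g$, with $\tau^2=8(S+\log(SA/\delta))/n$. Cases 1 and 2 now apply directly. ∎

### B.2 Proofs of Section 3.4

**Common construction.** By greedy packing and Hoeffding's inequality, there is a code $\mathcal C\subset\{\pm1\}^m$ of size at least $\max\{2,e^{m/8}\}$ whose distinct words have inner product at most $m/2$. Take $m=\lceil d/8\rceil$.

For Theorem 3.3, keep $\min\{|\mathcal C|,K+1\}$ words, so that still $\log|\mathcal C|\ge cd$. We attach a reward to each word but one. The remaining word is identified by elimination.

The MDP has a decision state $x$ and $2m$ target states $y_{j,\pm}$. Unless stated otherwise, all actions are self-loops. At $x$ there is a safe action $a_0$ and a *block* of $k$ risky actions. For a hidden word $v$, each risky action moves to $y_{j,\pm}$ with probability $p(1\pm\eta v_j)/m$, and otherwise stays at $x$.

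Given a word $u$, call the targets $y_{j,u_j}$ *good* and the others *bad*. With $z=\langle u,v\rangle/m$, their total probabilities are $p(1+\eta z)$ and $p(1-\eta z)$. We have $z=1$ if $u=v$, and $z\le1/2$ otherwise.

Each risky row is within KL divergence $2p\eta^2$ of the row obtained by setting $v=0$. Suppose there are $M$ blocks with independent uniform words, and an algorithm recovers all of them with probability $3/4$ from at most $N'$ risky samples. By the chain rule, the mutual information is at most $2p\eta^2N'$, also under adaptive sampling.

For $J=|\mathcal C|^M\ge2$, Fano's inequality bounds it below by $\log J-h_2(1/4)-\frac14\log(J-1)\ge\frac16\log J$, where $h_2$ is binary entropy. Hence
$$
N'\ge\frac{M\log|\mathcal C|}{12p\eta^2}.\tag{8}
$$
Below, $\theta$ is the probability that a policy plays the block at $x$. The *residual* of $\pi$ at a trial function $U$ is $\mathcal T^\pi U-U$.

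**Case 1: $L_1$ balls.** Set
$$
b=\frac\varrho2,\quad k=\lceil8b\rceil,\quad\zeta=\frac bk,\quad p=\zeta+\frac1{16B},\quad B'=\frac1{1-\gamma+\gamma\min\{b,1\}}\le B.
$$
Our assumptions give $2k+1\le A$ and $c\bar\varrho\le\zeta\le1/8$. Choose $\eta\le1$ so that $\xi:=p\eta B=150\varepsilon/H\le1/16$.

Good targets and unused states pay 1. Bad targets pay $1/2$ for $a_0$ and 0 otherwise. At $x$, action $a_0$ pays $r_0$, chosen below, and all other actions pay 0. For $g\in[0,1/2]$ define
$$
U_g=Hg+\begin{cases}0&\text{at }x,\\B'(1/2-g)&\text{at bad targets},\\B(1-g)&\text{elsewhere.}\end{cases}
$$

Away from $x$, every policy has nonpositive residual at $U_g$. At states paying 1, the adversary sends mass $\rho/2$ of every action to $x$. At bad targets it sends mass $\min\{b,1\}$ of $a_0$ to $x$. These are best responses to the uniform policy and to $a_0$ respectively, and those two choices have residual zero.

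At $x$, let the adversary move mass $\zeta$ of each risky action from the good targets to $x$. This is a best response to the uniform policy on the block. Each risky action then has residual
$$
\psi_z(g)=\gamma\big[X(1-g)+Y(1/2-g)\big]-g,
$$
where
$$
X=\tfrac1{16}+\xi z\in[0,\tfrac18],\qquad Y=B'p-\xi zB'/B\in[0,\tfrac98].
$$
The slope of $\psi_z$ in $g$ lies in $[-9/4,-1]$, and its slope in $z$ is at least $\xi/4$. Its root $g(z)$ therefore lies in $[0,1/2]$ and increases with slope at least $\xi/9$. Put $r_0=(g(1)+g(1/2))/2$ and $\Delta=g(1)-r_0\ge\xi/36$.

With the above choices away from $x$, the safe policy has value $Hr_0$ at $x$, and the uniform risky policy has value $Hg(z)$. By monotonicity, an arbitrary policy has value at most $Hg_\theta$, where
$$
\theta\psi_z(g_\theta)+(1-\theta)(r_0-g_\theta)=0 .
$$
If $z=1$ and $\theta\le1/2$, then $g(1)-g_\theta\ge\Delta/4$. If $z\le1/2$ and $\theta>1/2$, then $r_0-g_\theta\ge\Delta/2$.

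Since $H\Delta/4>\varepsilon$, an $\varepsilon$-optimal policy reveals whether $u=v$. Also,
$$
\frac1{p\eta^2}=\frac{pB^2}{\xi^2}\ge\frac{cH^2B(1+\bar\varrho B)}{\varepsilon^2}.
$$
Now (8) with $M=1$ and $N'=kn$ proves Theorem 3.3(a).

For Theorem 3.4, use $S-2m\ge S/2$ decision states, each with $\lfloor(A-1)/k\rfloor$ blocks. To test a word for one block, evaluate the uniform policy on that block, treating the other decision states as bad targets. Its value is $Hg(z)$, so accurate estimates recover every word. Here $M\log|\mathcal C|\ge cS^2A/k$, which gives the term $S/(1+\varrho)$ in $\Gamma(S)$.

For the remaining term, use one good target, one bad target, and words of length $k$. A block now has $2k$ actions $a_{j,\pm}$. They reach the good target with probability $p(1\pm\eta v_j)$ and the bad target with probability $p(1\mp\eta v_j)$. The uniform policy on $\{a_{j,u_j}\}_j$ again has value $Hg(z)$, now with $z=\langle u,v\rangle/k$. Since $M\log|\mathcal C|\ge cSA$, (8) completes the $L_1$ case.

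**Case 2: $\chi^2$ balls.** Let $G(t)$ be the largest probability that a ball of radius $\varrho$ can give to an event of nominal probability $t$. By data processing and proportional reweighting, it can be computed on a two-point space.

Take $k=1$ and $p=1/[8H(1+\varrho H)]$. For $t\le2p$ we have $G(t)=t+\sqrt{\varrho t(1-t)}$. Hence
$$
G(2p)\le1/H,\qquad pG'(t)\ge1/(16H)\quad(0<t\le p).\tag{9}
$$
The second bound follows from $pG'(t)\ge p+\frac14\sqrt{\varrho p}$.

Good targets and the safe action pay $1/2$, the risky action pays $r$, and everything else pays 0. The targets are absorbing under every admissible kernel. Take the trial function equal to $H/2$ at $x$ and at good targets, and 0 elsewhere. The risky action has residual
$$
\psi(z)=r-\tfrac12-\tfrac{\gamma H}2G(t(z)),\qquad t(z)=p(1-\eta z).
$$
By (9), we can choose $r\in[1/2,1]$ so that
$$
\psi(1)=-\psi(1/2)=\Delta:=\tfrac{\gamma H}4\big[G(t(1/2))-G(t(1))\big],\tag{10}
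$$
and then $\Delta\ge\eta/256$.

Under a fixed policy and admissible kernel $Q$, the value at $x$ minus $H/2$ equals the residual under $Q$ divided by $1-\gamma Q^\pi(x|x)\in[1/H,2/H]$. The safe action has residual zero. By attacking only the risky action, the adversary holds any policy's residual to at most $\theta\psi(z)$. Therefore
$$
\begin{aligned}
z=1:&\quad V^*(x)\ge\tfrac H2+\tfrac{H\Delta}4,&&V^\pi(x)\le\tfrac H2+H\theta\Delta;\\
z\le\tfrac12:&\quad V^*(x)\ge\tfrac H2,&&V^\pi(x)\le\tfrac H2-\tfrac{H\theta\Delta}4 .
\end{aligned}\tag{11}
$$
If $H\Delta\ge30\varepsilon$, an $\varepsilon$-optimal policy has $\theta>1/5$ exactly when $u=v$. Taking $\eta=C\varepsilon/H\le1/2$ in (8) proves Theorem 3.3(b).

For Theorem 3.4, use $S-2m$ decision states with $A-1$ blocks each. To test one block, give all other blocks reward 0. Their residuals are negative, so (11) still holds. Now (8) applies with $M\ge cSA$. Uniform $\varepsilon$-accurate evaluation yields $3\varepsilon$-optimal policies, so it obeys the same bound.

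**Case 3: KL balls.** Define $G$ as in Case 2. When $q=G(t)<1$, implicit differentiation gives
$$
G'(t)=\frac{q-t}{t(1-t)\log\frac{q(1-t)}{t(1-q)}}.\tag{12}
$$
If $q\le1/2$, the logarithm is at most $2\log(q/t)$. Using $(1-e^{-y})/y\ge1/(1+y)$, we get
$$
tG'(t)\ge\frac{q}{2\log(eq/t)}\ge\frac t2 .\tag{13}
$$
We bound the two terms of $\Gamma(d)$ separately, and use the family that gives the larger bound.

*The first term, for $\varrho\le1/(4H)$.* Take $p=1/(8H)$. By (1), $G(t)\le2t+2\varrho$. With (13), this gives (9). The argument of Case 2 yields $n\ge cdH^3/\varepsilon^2$. All positive entries are at least $1/(16dH)\ge\underline p$.

*The first term, for $\varrho>1/(4H)$.* Put $q_0=1/(100H)$, and choose $t_0$ with $G(t_0)=1-q_0$. The identity $\mathrm{KL}(1-q_0\|t_0)=\varrho$ gives
$$
(1-q_0)\log(1/t_0)-\log2\le\varrho\le\log(1/t_0).
$$
Hence $e^{-2\varrho}/4\le t_0\le e^{-\varrho}$ and $1-t_0\ge1/(5H)$.

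Take $k=1$, $p=\frac12\min\{t_0,1-t_0\}$ and $\eta\le1/2$, and modify the construction in two ways. At each target, $a_0$ now returns to $x$. The risky action stays at $x$ with probability $t_0-p(1-\eta)$, and sends its remaining non-target mass to an extra absorbing good state. All positive entries are at least $p/(2m)\ge\underline p$.

Good and unused states pay 1. At $x$ and at bad targets, $a_0$ pays $1/2$. The risky action pays $r$, and everything else pays 0. Let $U_w$ equal $H/2+w/\gamma$ at $x$, $H/2+w$ at bad targets, and $H$ elsewhere. At $U_0$, the risky action has residual
$$
\psi(z)=r-\tfrac12+\tfrac{\gamma H}2\big(1-G(t(z))\big),\qquad t(z)=t_0+p\eta(1-z).
$$
Choose $r\in[0,1/2]$ to satisfy (10). Note that $\Delta\le1/400$ and $1/\gamma-\gamma(1-q_0)\le4/H$. We verify (11).

- Let $z=1$ and $w=H\Delta/4$. Consider the policy that takes the risk, returns from bad targets and stays at good ones. Its update of $U_w$ at $x$ is at least $H/2+\Delta+\gamma(1-q_0)w\ge U_w(x)$, and its residual elsewhere is zero. Thus $V^*\ge U_w$.
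- For $z=1$, every policy satisfies $\mathcal T^\pi U_0\le U_0+\theta\Delta$. Thus $V^\pi\le U_0+H\theta\Delta$.
- Let $z\le1/2$ and $w=-H\theta\Delta/4$. Then $\mathcal T^\pi U_w(x)\le H/2-\theta\Delta+\gamma(1-q_0)w\le U_w(x)$, and the residual elsewhere is nonpositive. Thus $V^\pi\le U_w$, while the safe action earns $H/2$.

It remains to bound $\Delta$. If $1-G(t(1/2))\le q_0/2$, then $\Delta\ge c$. Otherwise, on $[t(1),t(1/2)]$ we have $1-G(t)\ge q_0/2\ge\underline p$, $G(t)-t\ge(1-t)/2$ and $\underline p\le t\le2t_0$. So (12) gives $G'(t)\ge1/(8t_0\Lambda)$.

In either case, $\eta=C\varepsilon t_0\Lambda/(H^2p)$ ensures $H\Delta\ge30\varepsilon$. Since $p\ge t_0(1-t_0)/2$, we have $\eta\le1/2$, and (8) gives
$$
n\ge\frac{cdH^4(1-t_0)}{t_0\Lambda^2\varepsilon^2}\ge\frac{cdH^4(e^\varrho-1)}{\Lambda^2\varepsilon^2}.
$$

*The second term.* One reward suffices here. Since $2\underline p\le e^{-2\varrho}/4$, the bound $\mathrm{KL}(q\|t)\ge q\log(1/t)-\log2$ gives $G(2\underline p)\le1/2$. Put $q=G(\underline p)$ and $q'=G((1+\eta)\underline p)$, where $\eta\le1$. From $\varrho\le q\log(q/\underline p)$ and (13),
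$$
q\ge\varrho/\Lambda,\qquad q'-q\ge q\eta/(4\Lambda).
$$
Set
$$
\ell=\lceil H\rceil,\qquad j=\big\lfloor\min\{H,\sqrt{H/q}\}\big\rfloor,\qquad k=\lfloor qj/(1-q)\rfloor .
$$
Let $X=-j$ with probability $q$, and $X=k$ otherwise. Then $|\mathbb EX|\le1$ and $\mathbb EX^2\le2H$.

The MDP has levels $-\ell,\dots,2\ell$, which are absorbing outside $I=\{1,\dots,\ell\}$. At $i\in I$, one action leads deterministically to an auxiliary state $(i,+)$, and the others lead to $(i,-)$. This uses $5\ell+1\le8H$ states.

At an auxiliary state, one designated action either falls to $i-j$ or moves to $i+k$. All other actions fall surely. For hidden signs $v_i$, the designated action falls with probability $\underline p$ at $(i,v_i)$, and $(1+\eta)\underline p$ at $(i,-v_i)$.

Let $U(i)=H/2+i/10$. Absorbing levels pay $U(i)/H$. The states $i\in I$ and $(i,\pm)$ pay
$$
\frac{U(i)}H-\frac{\gamma^2\,\mathbb EX}{10(1+\gamma)}\in[0,1].
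$$
The smallest robust probability of falling is $q$, so the Bellman equation gives $V^*=U$ on the levels.

Let $\pi$ be $\varepsilon$-optimal, and let $\theta_i$ be its probability of choosing $(i,-v_i)$. The function $D=U-V^\pi$ takes values in $[0,\varepsilon]$ and vanishes outside $I$. Since $\varepsilon\le j/20$, we have $V^\pi(i+k)-V^\pi(i-j)\ge j/20$. The adversary can force a fall with probability at least $q+\theta_i(q'-q)$. Hence
$$
D(i)-\gamma^2\mathbb ED(i+X)\ge\theta_i(q'-q)j/80 .\tag{14}
$$

Let $\nu(i)=(i(\ell+1-i))_+$. For $i\in I$, expanding the quadratic gives $\mathbb E\nu(i-X)\ge\nu(i)-\ell-2H$. Thus $\nu(i)-\gamma^2\mathbb E\nu(i-X)\le6H$. Also $\sum_i\nu(i)\ge\ell H^2/6$. Multiplying (14) by $\nu(i)$, summing and shifting the index yields
$$
\bar\theta:=\frac{\sum_i\nu(i)\theta_i}{\sum_i\nu(i)}\le\frac{2880\,\varepsilon}{H(q'-q)j}.
$$
Choose $\eta=C\varepsilon\Lambda/(Hqj)$, which is at most 1 by the assumption on $\varepsilon$. Then $\bar\theta\le1/10$ whenever the algorithm succeeds, so $\mathbb E\bar\theta\le0.35$ under uniformly random signs.

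Flipping one sign changes the law of the data by at most $4n\underline p\eta^2$ in KL divergence. Pinsker's inequality gives $\mathbb E\theta_i\ge\frac12\big(1-\sqrt{2n\underline p\eta^2}\big)$ for every $i$. Therefore $n\underline p\eta^2\ge c$, and
$$
n\ge\frac{cH^2q^2j^2}{\underline p\Lambda^2\varepsilon^2}\ge\frac{cH^3\bar\varrho\min\{1,\varrho H\}}{\underline p\,\Lambda^4\varepsilon^2}.
$$
This completes the proof of Theorem 3.3(c). ∎
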